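\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\algbox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\par\medskip}

\title{List-Decodable Mean Estimation via Random Spectral Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{list-decodable mean estimation}, only an $\alpha$-fraction of $n$ given points in $\R^d$
come from a distribution with covariance at most $\sigma^2 I$, and one seeks a short list of vectors
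that includes a good estimate of its mean. Diakonikolas, Kane and Kongsgaard solved this problem with
a spectral multifilter. We give a much simpler proof of their theorem, and improve its error,
list size and running time to $O(\sigma/\sqrt{\alpha})$, $O(1/\alpha)$ and $\tilde O(n^2d)$.
The algorithm recursively cuts the data at a random threshold along its top principal direction,
and reports the means of the large parts. It uses no weights, outlier scores, overlapping subsets
or multi-dimensional PCA. The main idea is to draw the threshold as in the proof of Cheeger's
inequality. The analysis then consists of an elementary inequality for the function $t|t|$ and a
telescoping sum.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

When outliers form a minority of a high-dimensional dataset, the mean of the inliers can be
estimated efficiently~\cite{DKK16,LRV16,DKK17}. When the inliers are only an $\alpha$-fraction,
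with $\alpha<1/2$, the data may contain about $1/\alpha$ equally plausible clusters, and no single
answer can be trusted. The model of list-decodable learning~\cite{BBV08} therefore asks for a few
answers, one of which is accurate.

For inliers with covariance at most $\sigma^2I$, the first polynomial-time algorithm is due to
Charikar, Steinhardt and Valiant~\cite{CSV17} and rests on semidefinite programming. The best
possible error is $\Theta(\sigma/\sqrt\alpha)$~\cite{DKS18}. Diakonikolas, Kane and
Kongsgaard~\cite{DKK20}, extending the Gaussian multifilter of~\cite{DKS18}, showed that spectral
methods suffice. From $n=\Omega(d/\alpha)$ points, their algorithm computes $O(1/\alpha^2)$
hypotheses with error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$ in time $\tilde O(n^2d/\alpha^2)$.
Each step either lowers the weights of extreme points or branches into two overlapping subsets, and
much of the proof goes into showing that one of these moves is always available and safe.
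Faster algorithms with longer analyses appear in~\cite{CMY20,DKK21,DKK22}.

The simplest earlier proof that we know of is the analysis of SIFT (subspace isotropic filtering)
by Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite[Section~3]{DKK21}. It takes about five pages
and gives optimal error in time $\tilde O(n^2d/\alpha)$. SIFT repeatedly approximates the top
$\Theta(1/\alpha)$ eigenvectors, whitens the data in their span, and lowers weights according to the
whitened norms, while preserving an invariant on the weight of the inliers. This determines the mean
outside a low-dimensional subspace, and a second stage finds it inside that subspace.
See~\cite{DK23} for a textbook account of the area.

{\em The purpose of this paper is to show that no outlier removal step is needed: it is enough to
keep cutting the data in two at a suitably random place.}

\subsection{Our Contributions}

The problem is the following.

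\begin{definition}[List-Decodable Mean Estimation]\label{def:problem}
The input consists of $0<\alpha<1/2$, $\sigma>0$ and a multiset $T$ of $n$ points in $\R^d$. At
least $\alpha n$ of the points are independent samples from a distribution $D$ with unknown mean
$\mu$ and unknown covariance $\Sigma\preceq\sigma^2I$. The others are arbitrary and may depend on
these samples. The output is a list of vectors, and its \emph{error} is the Euclidean distance from
$\mu$ to the nearest of them.
\end{definition}

\begin{theorem}[Main Algorithmic Result]\label{thm:intro}
Let $n\ge d/\alpha$ and $0<\delta\le1/2$. There is a randomized algorithm for the problem of
Definition~\ref{def:problem} that runs in time $O(n^2d\log^2(nd/\delta))$ and returns at most
$8/\alpha$ vectors. With probability at least $1-\delta-e^{-\alpha n/8}$, its error is
$O(\sigma/\sqrt\alpha)$.
\end{theorem}

\paragraph{Discussion.}
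Theorem~\ref{thm:intro} implies the main result of~\cite{DKK20} (Theorem~1.2 there). With the same
number of samples, it saves a factor of $\log(1/\alpha)$ in the error, $1/\alpha$ in the list size
and $1/\alpha^2$ in the running time. Optimal error and list size were already known, as were
algorithms whose running time is nearly linear in $n$~\cite{CMY20,DKK21}. Our contribution is the
simplicity of the algorithm and its proof.

Compared with the multifilter, there is one kind of step instead of two, and no search for a valid
split. The parts are disjoint, so their number and the running time are bounded by counting.
Compared with SIFT, one approximate eigenvector replaces the $\Theta(1/\alpha)$-dimensional PCA,
and the whitening, the weights and the low-dimensional second stage all disappear.
Besides the inequalities of Markov and Azuma--Hoeffding, we use two standard facts that
are also used in~\cite{DKK20}, one on power iteration and one on samples from $D$.
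Both are proved in Appendix~\ref{app:standard}.

\paragraph{Technical Overview.}
Take $\sigma=1$. Suppose that a subset $U$ of the data has large variance $s^2$ in a direction $v$.
We project $U$ onto $v$, center it, and split it at a random threshold whose density at $t$ is
proportional to $|t|$. The algorithm recurses on both sides, while the analysis follows only the
side on which the true mean $\mu$ lies.

Let $m$ be the projection of $\mu$. Up to a common normalization, a point that projects to $t$ is
separated from $\mu$ with probability $\bigl|t|t|-m|m|\bigr|$. The average of this quantity over
$U$ is at least $(s^2+m^2)/2$. The inliers project to about $m\pm1$, so its average over them is
at most $1+2|m|$. Whatever the value of $m$, the second bound is smaller than the first by a factor
of $\Omega(s)$. Seen from $\mu$, the cut therefore acts as a filter, although it was chosen
without knowing $\mu$.

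We cut as long as $s$ exceeds a large multiple of $\sqrt{n/|U|}$. The expected fraction of inliers
ever separated from $\mu$ is then a small multiple of $\int_0^n du/\sqrt{nu}=2$. So the final
part on the side of $\mu$ is likely to contain half of the inliers, and its small variance forces
its mean to be within $O(1/\sqrt\alpha)$ of $\mu$.

\paragraph{Related Techniques.}
Branching along a direction of large variance, and comparing the relative losses of inliers and of
all points along one branch, is the plan of the multifilter~\cite{DKS18,DKK20}. A variant with
disjoint splits and a separate filtering step was used for Gaussian covariance estimation
in~\cite{DKL23}. Filtering at a random threshold appears in~\cite{DKK17}, and random partitions are
applied to the output of a semidefinite program in~\cite{CSV17}. A variance threshold that grows as
the dataset shrinks is used in SIFT~\cite{DKK21}. Recursive splitting along the principal direction
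is a well-known clustering heuristic~\cite{Bol98}. The density $|t|$ and the estimate~\eqref{eq:phi}
come from the standard proof of the discrete Cheeger inequality~\cite{Alo86,SJ89}, and similar
thresholds are used for explainable $k$-means~\cite{MS21,GJPS21}. What is new, as far as we know, is
that this cut alone solves list-decodable mean estimation.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Sets of data points are multisets, with repeated points treated as distinct. For a nonempty finite
$U\subset\R^d$, let $\mu(U)$ and $\Cov[U]$ be the mean and covariance of the uniform distribution on
$U$, and let
\[
\Var[v\cdot U]=v^T\Cov[U]\,v=\frac1{|U|}\sum_{x\in U}\bigl(v\cdot(x-\mu(U))\bigr)^2 .
\]
The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the
positive semidefinite order. Operations on real numbers, including drawing a uniform or Gaussian
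one, have unit cost.

\begin{fact}[Power iteration]\label{fact:power}
Given $U$ and $0<\eta\le1/2$, one can compute in time $O(|U|\,d\log(d/\eta))$ a unit vector $v$ that
satisfies $\Var[v\cdot U]\ge\frac12\|\Cov[U]\|_2$ with probability at least $1-\eta$.
\end{fact}

\section{Algorithm and Analysis}\label{sec:alg}

Section~\ref{ssec:setup} reduces Theorem~\ref{thm:intro} to a statement about a fixed set of points.
Section~\ref{ssec:cut} analyzes a single cut, Section~\ref{ssec:main} analyzes the recursion, and
Section~\ref{ssec:runtime} bounds the running time.

\subsection{Setup and Main Theorem}\label{ssec:setup}

We need only one property of the inliers.

\begin{definition}[Concentrated set]\label{def:conc}
A finite set $S\subset\R^d$ is \emph{concentrated around} $\mu\in\R^d$ if
$\sum_{x\in S}(v\cdot(x-\mu))^2\le|S|$ for every unit vector $v$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
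Let $0<\alpha,\delta\le1/2$. Suppose that a set $T$ of $n$ points in $\R^d$ has a subset $S$, with
$|S|\ge\alpha n$, that is concentrated around $\mu$. Then \textsc{Cut-And-Average}$(T,\alpha,\delta)$
runs in time $O(n^2d\log^2(nd/\delta))$ and returns at most $4/\alpha$ vectors. With probability at
least $1-\delta$, one of them is within distance $500/\sqrt\alpha$ of $\mu$.
\end{theorem}

This covers the $\alpha$-good sets of~\cite[Theorem~3.3]{DKK20}. There $\|\Cov[S]\|_2\le1$, so $S$ is
concentrated around $\mu(S)$, which is assumed to be within distance $1$ of the mean of $D$.
Both algorithms are randomized, with a failure probability that can be made inverse polynomial at
polylogarithmic cost. The algorithm of~\cite{DKK20} uses randomness only in power iteration, whereas
ours also uses it to cut.

\paragraph{Sample Complexity.}
The next fact is Proposition~1.1 of~\cite{CSV17}, with different constants.

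\begin{fact}\label{fact:sample}
Let $G$ consist of $k\ge d$ independent samples from a distribution on $\R^d$ with mean $\mu$ and
covariance at most $\sigma^2I$. With probability at least $1-e^{-k/8}$, some $S\subseteq G$ with
$|S|\ge k/2$ satisfies $\sum_{x\in S}(x-\mu)(x-\mu)^T\preceq32\sigma^2|S|\,I$.
\end{fact}

To deduce Theorem~\ref{thm:intro}, divide all points by $6\sigma$. By Fact~\ref{fact:sample}, except
with probability $e^{-\alpha n/8}$, some set of at least $\alpha n/2$ of them is concentrated around
$\mu/(6\sigma)$. Apply Theorem~\ref{thm:main} with $\alpha/2$ in place of $\alpha$, and multiply the
output by $6\sigma$.

From now on, $T$, $n$, $S$ and $\mu$ are fixed as in Theorem~\ref{thm:main}.

\subsection{Basic Cut}\label{ssec:cut}

Let $\phi(t)=t|t|$, an increasing function with derivative $2|t|$. For all real $t$ and $m$,
\begin{equation}\label{eq:phi}
\tfrac12(t-m)^2\;\le\;|\phi(t)-\phi(m)|\;\le\;(t-m)^2+2|m|\,|t-m| .
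\end{equation}
Indeed, the middle term is the integral of $2|y|$ over the interval between $m$ and $t$. Among
intervals of a given length, this integral is smallest for the one centered at $0$, which gives the
lower bound. Integrating $2|y|\le2|y-m|+2|m|$ gives the upper bound.

\algbox{%
\textbf{Algorithm} \textsc{Cut}

Input: $U\subseteq T$ and a unit vector $v$ with $\Var[v\cdot U]>0$
\begin{enumerate}
\item Let $z(x)=v\cdot(x-\mu(U))$, and let $a$ and $b$ be the minimum and maximum of $z$ on $U$.
\item Draw $\theta$ uniformly from $[\phi(a),\phi(b))$.
\item Return $U_-=\{x\in U:\phi(z(x))\le\theta\}$ and $U_+=\{x\in U:\phi(z(x))>\theta\}$.
\end{enumerate}}

Both parts are nonempty. The part \emph{on the side of $\mu$} is $U_-$ if $\phi(z(\mu))\le\theta$,
and $U_+$ otherwise. Our key lemma says that, when the variance is large, passing to this part costs
a much smaller fraction of $S$ than of $U$.

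\begin{lemma}\label{lem:cut}
Suppose that $s=\sqrt{\Var[v\cdot U]}\ge1$, and let $U'$ be the part of \textsc{Cut}$(U,v)$ on the
side of $\mu$. Then
\[
\frac{\E\,|S\cap(U\setminus U')|}{|S|}\;\le\;\frac4s\cdot\frac{\E\,|U\setminus U'|}{|U|}.
\]
\end{lemma}

\begin{proof}
Let $m$ be the point of $[a,b]$ nearest to $z(\mu)$. Then $\phi(m)\le\theta$ if and only if
$\phi(z(\mu))\le\theta$. So a point $x\in U$ lies outside $U'$ with probability
$|\phi(z(x))-\phi(m)|/L$, where $L=\phi(b)-\phi(a)$.

On $U$, the function $z$ has mean $0$ and variance $s^2$. The lower bound in~\eqref{eq:phi} gives
\[
L\cdot\E\,|U\setminus U'|\;\ge\;\frac12\sum_{x\in U}(z(x)-m)^2\;=\;|U|\cdot\frac{s^2+m^2}2 .
\]
Every $x\in U$ has $z(x)\in[a,b]$, and hence $|z(x)-m|\le|z(x)-z(\mu)|=|v\cdot(x-\mu)|$. The upper
bound in~\eqref{eq:phi}, followed by Definition~\ref{def:conc} and Cauchy--Schwarz, gives
\[
L\cdot\E\,|S\cap(U\setminus U')|\;\le\;\sum_{x\in S}\Bigl((v\cdot(x-\mu))^2+2|m|\,|v\cdot(x-\mu)|\Bigr)
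\;\le\;|S|\,(1+2|m|).
\]
Finally, both $s$ and $2|m|s$ are at most $s^2+m^2$, so $1+2|m|\le\frac4s\cdot\frac{s^2+m^2}2$.
\end{proof}

\subsection{Main Algorithm}\label{ssec:main}

The recursion is as follows. Every call uses fresh randomness, and $n$ always denotes the size of
the original set $T$.

\algbox{%
\textbf{Algorithm} \textsc{Partition}

Input: a nonempty $U\subseteq T$
\begin{enumerate}
\item Compute a unit vector $v$ for $U$ by Fact~\ref{fact:power}, with $\eta=1/(20n)$.
\item If $|U|\cdot\Var[v\cdot U]\le80^2n$, return $\{U\}$.
\item Otherwise, let $U_-,U_+$ be the output of \textsc{Cut}$(U,v)$, and return
\textsc{Partition}$(U_-)\,\cup\,$\textsc{Partition}$(U_+)$.
\end{enumerate}}

Consider a run of \textsc{Partition}$(T)$. Let $U_0=T$. If $U_i$ is cut, let $U_{i+1}$ be its part on
the side of $\mu$, and otherwise let $U_{i+1}=U_i$. Each cut makes the set smaller, so this chain
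contains at most $n$ different sets, and $U^*=U_n$ is one of the returned parts. We first show that
$U^*$ keeps most of the inliers.

\begin{lemma}\label{lem:loss}
$\E\,|S\setminus U^*|\le|S|/10$.
\end{lemma}

\begin{proof}
Condition on $U_0,\dots,U_i$ and on the vector $v$ computed for $U_i$. If $U_i$ is cut, then
$s=\sqrt{\Var[v\cdot U_i]}>80\sqrt{n/|U_i|}\ge1$, and Lemma~\ref{lem:cut} gives
\[
\frac{\E\,|S\cap(U_i\setminus U_{i+1})|}{|S|}
\;\le\;\frac{\E\bigl[|U_i|-|U_{i+1}|\bigr]}{20\sqrt{n\,|U_i|}}
\;\le\;\frac{\E\bigl[\sqrt{|U_i|}-\sqrt{|U_{i+1}|}\bigr]}{10\sqrt n}.
\]
The last step uses $p-q\le2\sqrt p\,(\sqrt p-\sqrt q)$ for $p,q\ge0$. If $U_i$ is not cut, all three
expressions are zero. Now remove the conditioning and sum over $0\le i<n$. The left side sums to
$\E\,|S\setminus U^*|/|S|$, and the right side telescopes to at most $1/10$.
\end{proof}

It follows by the usual argument that the mean of $U^*$ is accurate.

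\begin{lemma}\label{lem:close}
With probability at least $3/4$, we have $|U^*|\ge\alpha n/2$ and
$\|\mu(U^*)-\mu\|_2\le162/\sqrt\alpha$.
\end{lemma}

\begin{proof}
Let $R=S\cap U^*$. By Lemma~\ref{lem:loss} and Markov's inequality, $|R|\ge|S|/2\ge\alpha n/2$ except
with probability $1/5$. Power iteration succeeds on every set of the chain except with probability
$n\eta=1/20$, and in that case the stopping rule gives $|U^*|\cdot\|\Cov[U^*]\|_2\le2\cdot80^2n$.
Suppose that both events hold. For every unit vector $u$, the triangle inequality in $\R^{|R|}$ gives
\begin{align*}
\sqrt{|R|}\;\bigl|u\cdot(\mu(U^*)-\mu)\bigr|
&\le\Bigl(\sum_{x\in R}\bigl(u\cdot(x-\mu(U^*))\bigr)^2\Bigr)^{1/2}
+\Bigl(\sum_{x\in R}\bigl(u\cdot(x-\mu)\bigr)^2\Bigr)^{1/2}\\
&\le80\sqrt{2n}+\sqrt n ,
\end{align*}
where we extended the first sum to $U^*$ and the second to $S$. Divide by
$\sqrt{|R|}\ge\sqrt{\alpha n/2}$.
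\end{proof}

A partition of $T$ has at most $2/\alpha$ parts of size at least $\alpha n/2$. Their means therefore
already solve the problem with probability $3/4$. To reach probability $1-\delta$, we repeat and take
a vote. This is the list version of a standard device (see, e.g.,~\cite{HS16}).

\algbox{%
\textbf{Algorithm} \textsc{Cut-And-Average}

Input: $T\subset\R^d$ and $0<\alpha,\delta\le1/2$
\begin{enumerate}
\item Let $N=\lceil8\ln(1/\delta)\rceil$ and $r=162/\sqrt\alpha$.
\item Run \textsc{Partition}$(T)$ independently $N$ times. Let $M$ be the multiset of the means of
all returned parts of size at least $\alpha n/2$.
\item For each $y\in M$ in turn: if at least $N/2$ unmarked elements of $M$ lie within distance $2r$
of $y$, then mark them and output $y$.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}: list size and error]
We have $|M|\le2N/\alpha$, and each output marks at least $N/2$ new elements. So there are at most
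$4/\alpha$ outputs.

Let $M^*$ consist of the elements of $M$ within distance $r$ of $\mu$. By Lemma~\ref{lem:close} and
Hoeffding's inequality, $|M^*|\ge N/2$ with probability at least $1-e^{-N/8}\ge1-\delta$. In that
case some element of $M^*$ gets marked, because any $y\in M^*$ passes the test in Step~3 if all of
$M^*$ is still unmarked at its turn. The output that marks this element is within distance
$3r\le500/\sqrt\alpha$ of $\mu$.
\end{proof}

\subsection{Runtime Analysis}\label{ssec:runtime}

The recursion tree of \textsc{Partition}$(T)$ is binary, and its leaves are disjoint nonempty subsets
of $T$. So it has fewer than $2n$ nodes. Each node takes time $O(nd\log(2nd))$ for power iteration
and $O(nd)$ for the test and the cut. Hence Step~2 of \textsc{Cut-And-Average} takes time
$O(Nn^2d\log(2nd))$. Step~3 takes time $O(|M|^2d)$, and $|M|\le Nn$. The total is
$O(n^2d\log^2(nd/\delta))$, which completes the proof of Theorem~\ref{thm:main}.\qed

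\section{Conclusions}\label{sec:conc}

Recursive spectral partitioning, with thresholds drawn as in Cheeger's inequality, attains the
optimal error and list size for list-decodable mean estimation under bounded covariance. The routine
\textsc{Partition} does not use $\alpha$. So Lemma~\ref{lem:close} applies to each concentrated subset
$S$ of the data, such as one coming from a component of a mixture, with an error $O(\sqrt{n/|S|})$
that depends only on the size of that subset.

Our time bound is quadratic in $n$ because a cut may split off very few points. It would be
interesting to know whether making many cuts at once, along random directions as in~\cite{DKK22},
gives optimal error in time $\tilde O(nd)$.

\appendix

\section{Proofs of the Standard Facts}\label{app:standard}

Neither fact involves outliers, and neither proof is new. The first is the usual analysis of the
power method. The second is the barrier argument of~\cite{BSS12}, which was applied to this purpose
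in~\cite{CSV17}.

\begin{proof}[Proof of Fact~\ref{fact:power}]
Let $A=\Cov[U]$ and $\ell=\lceil\log_4(8d/\eta^3)\rceil$. Draw a standard Gaussian vector $g$, compute
$y=A^\ell g$, and return $y/\|y\|_2$ (or any unit vector if $y=0$). Each multiplication by $A$ takes
time $O(|U|d)$ when done directly from the centered points. We may assume that $A\ne0$. Write $g$ in
an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Then
\[
y^TAy-\frac{\lambda_1}2\|y\|_2^2=\sum_j\lambda_j^{2\ell}\Bigl(\lambda_j-\frac{\lambda_1}2\Bigr)g_j^2
\;\ge\;\frac{\lambda_1^{2\ell+1}}2\bigl(g_1^2-4^{-\ell}\|g\|_2^2\bigr),
\]
since only terms with $\lambda_j<\lambda_1/2$ can be negative. Each of the events $|g_1|<\eta/2$ and
$\|g\|_2^2>2d/\eta$ has probability at most $\eta/2$. If neither occurs, then $y\ne0$ and the right
side is nonnegative.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:sample}]
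We may assume that $\mu=0$ and $\sigma=1$. Let the samples be $x_1,\dots,x_k$. We construct matrices
$B_i\succ0$ with $\tr B_i^{-1}\le1/8$, starting from $B_0=8dI$. Given $B_{i-1}$, put
\[
Q=B_{i-1}+8I,\qquad p=x_i^TQ^{-1}x_i,\qquad q=\frac{x_i^TQ^{-2}x_i}{8\tr Q^{-2}} .
\]
If $p+q\ge1$, discard $x_i$ and set $B_i=Q$, which has both required properties. If $p+q<1$, put
$x_i$ in $S$ and set $B_i=Q-x_ix_i^T$. Then $B_i\succ0$ because $p<1$, and the Sherman--Morrison
formula gives
\[
\tr B_i^{-1}=\tr Q^{-1}+\frac q{1-p}\cdot8\tr Q^{-2}\le\tr Q^{-1}+8\tr Q^{-2}\le\tr B_{i-1}^{-1}.
\]
The last step holds because $\frac1{\beta+8}+\frac8{(\beta+8)^2}\le\frac1\beta$ for each eigenvalue
$\beta$ of $B_{i-1}$.

Given the earlier samples, $\E[p+q]\le\tr Q^{-1}+1/8\le1/4$, so $x_i$ is put in $S$ with conditional
probability at least $3/4$. By the Azuma--Hoeffding inequality, $|S|\ge k/2$ except with probability
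$e^{-k/8}$. In that case $\sum_{x\in S}xx^T=8(d+k)I-B_k\preceq16kI\preceq32|S|\,I$.
\end{proof}

\end{document}
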